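\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\widetilde{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\EE}{E}

\title{Strategic Competition in the Geometric Model\\ of Opinion Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
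We study strategic competition in the geometric opinion model of Hązła, Jin, Mossel and Ramnarayan, a direction that they left open. In our first game, any number of influencers speak in random order, each seeking the approval of its own audience. If every audience has a unique densest hemisphere, equilibrium play is unique. We give necessary and sufficient conditions for it to polarize opinions, and for it to keep them diverse, in every dimension $d$ and for every intervention strength $\eta$. For audiences in general position, opinions polarize if and only if a unique largest influencer has more than $1/d$ of the attention, and they stay diverse if and only if every influencer has less than $1/d$. We also find the critical share of uniformly random interventions that a diffuse continuum of such influencers can withstand.

Our second game is a zero-sum election between two campaigners. As the campaign grows long, the more frequent speaker wins the vote share of the densest hemisphere, up to an error exponentially small in $1/\eta$, while equally frequent speakers get one half each. If the campaigners are unequal, the interventions weak and the densest hemisphere unique, every equilibrium of a long campaign ends nearly polarized with high probability.
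\end{abstract}

\section{Introduction}

Does competition between sources of persuasion protect a society from polarization? Hązła, Jin, Mossel and Ramnarayan~\cite{HJMR} introduced a model in which this question can be made precise. Opinions on $d$ topics form a unit vector, and a broadcast message attracts the agents who agree with it and repels those who do not. They showed that a single strategic influencer splits the population into two antipodal camps. So do uniformly random messages, and so do two rivals who repeat fixed, sufficiently correlated messages. Later works found polarization in many variants of the model~\cite{GKT21,ABH+24,ABH25,LJE+24}.

The rivals in~\cite{HJMR} do not react to each other or to the public. Its authors asked what competing influencers should say if they are strategic, and what the opinions look like in the resulting equilibrium. We answer these questions for two objectives: winning the approval of one's own audience, and winning an election.

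For the first objective, competition can reverse the familiar conclusion. Take influencers with generic audiences, none of whom gets as much as $1/d$ of the attention. If each repeats the message that its audience liked best at the start, the society polarizes. If each sends the message that its audience likes best \emph{now}, the society stays diverse forever, and it even recovers from earlier polarization. Nobody intends this outcome and no coordination is needed. It is lost once the largest influencer passes the share $1/d$.

\subsection{Model definition}\label{sec:model}

Fix $d\ge2$ and $\eta>0$. Opinions and interventions are unit vectors in $\R^d$. As in~\cite{HJMR}, an intervention $v$ replaces an opinion $u$ with the unit vector proportional to
\[
u+\eta\langle u,v\rangle v=M_vu\;,\qquad\text{where}\qquad M_v:=I+\eta vv^T\;.
\]
We identify an agent with its initial opinion $u=u^{(0)}$. After interventions $v^{(1)},\ldots,v^{(t)}$ its opinion is
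\[
u^{(t)}=\frac{g_tu}{\|g_tu\|}\;,\qquad\text{where}\qquad g_t:=M_{v^{(t)}}\cdots M_{v^{(1)}}\;.
\]
The singular values of $g_t$ are denoted $\sigma_1(t)\ge\cdots\ge\sigma_d(t)$. A measure on the sphere is \emph{diffuse} if it gives mass zero to every proper linear subspace. The population is an arbitrary diffuse probability measure $\mu$.

\begin{definition}
A sequence of interventions \emph{polarizes} the opinions if, for $\mu\otimes\mu$-almost every pair $(u_1,u_2)$, either $\|u_1^{(t)}-u_2^{(t)}\|\to0$ or $\|u_1^{(t)}+u_2^{(t)}\|\to0$. Under a random sequence of interventions, the opinions \emph{stay diverse} if
\[
\lim_{R\to\infty}\ \sup_t\ \Pr\big[\sigma_1(t)/\sigma_d(t)>R\big]=0\;.
\]
\end{definition}

Diversity is a strong opposite of polarization. We always have $\sin\angle(u_1^{(t)},u_2^{(t)})\ge(\sigma_d/\sigma_1)^2\sin\angle(u_1,u_2)$. So at any time, however late, all pairs of agents are likely to retain a fixed fraction of their initial distance from both agreement and opposition.

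\paragraph{The audience game.}
There are $m$ influencers. Influencer $j$ has a \emph{share} of attention $p_j>0$, where $\sum_jp_j=1$, and an \emph{audience}, which is a probability measure $\mu_j$ on the agents. At each time $t$ a speaker $j$ is drawn independently according to the shares. Knowing the history, it broadcasts an intervention $v^{(t)}$ to the whole population and earns the fraction of its audience that agrees,
\[
\mu_j\big\{u:\langle u^{(t-1)},v^{(t)}\rangle>0\big\}\;.
\]
Each influencer maximizes its expected discounted earnings, with any discount factor in $(0,1)$. We assume throughout that each audience has a unique densest hemisphere, that is, $H_j(a):=\mu_j\{u:\langle u,a\rangle>0\}$ has a unique maximizer $a_j$ on the unit sphere. We call $a_j$ the \emph{cleavage} of influencer $j$. The assumption holds, for example, if $\mu_j$ has a density that is strictly increasing in $\langle u,a_j\rangle$.

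\paragraph{The election game.}
Two campaigners $A$ and $B$ have distinct agendas $v_A,v_B\in S^{d-1}$. In each of $K$ steps, independently, $A$ speaks with probability $p\in(0,1)$ and $B$ with probability $q:=1-p$. The speaker sees the history and applies any intervention. At the end each agent votes for the agenda closer to its opinion. Each campaigner maximizes its expected share of the vote.

\subsection{Example}

Consider the audience game with $d=2$ and three cleavages at angles $0^\circ$, $60^\circ$ and $120^\circ$. For shares $(0.4,0.3,0.3)$ the opinions stay diverse. For shares $(0.6,0.2,0.2)$ they polarize, and the two camps are exactly the two sides of the first cleavage. For shares $(0.5,0.25,0.25)$ they neither polarize nor stay diverse. If the influencers simply repeated the messages $a_1,a_2,a_3$, the opinions would polarize in all three cases (Remark~\ref{rem:fixed}).

Coalitions matter too. Take $d=3$ and four equal influencers with pairwise non-parallel cleavages. If no three cleavages lie in a plane, the opinions stay diverse. If exactly three do, that plane gets $3/4>2/3$ of the attention. Then diversity is lost, although the opinions do not polarize.

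\subsection{Outline of our results}

In Section~\ref{sec:audience} we solve the \textbf{audience game}. Let $\nu(L)$ be the total share of the influencers whose cleavages lie in a subspace $L$. The outcome is governed by the attention per dimension, $\nu(L)/\dim L$. The opinions polarize if and only if this ratio has a unique maximizer and that maximizer is a line. They stay diverse if and only if the unique maximizer is the whole space. Both criteria include all boundary cases and neither depends on $\eta$. We also give a formula for the growth rates of all singular values of $g_t$.

In Section~\ref{sec:mixed} we add \textbf{random and hostile interventions}. We determine exactly how large a share an adversary can be given without losing diversity. For a continuum of influencers with diffuse cleavages, we compute the critical share $\alpha^*$ of uniformly random interventions: the opinions polarize above it and stay diverse below it. Since $\alpha^*\ge1-\eta$, a small strategic share is enough to prevent polarization by weak random interventions.

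In Section~\ref{sec:election} we study the \textbf{election game}. Let $H^*$ be the mass of a densest hemisphere of $\mu$. In a long campaign, the value for $A$ is $H^*$, $1/2$ or $1-H^*$ according to whether $p$ is above, at or below $1/2$. The first and last values hold up to an error exponentially small in $1/\eta$. The stronger campaigner achieves this by polarizing first and steering towards its agenda only at the end. For weak interventions and a unique densest hemisphere, we show that every equilibrium between unequal campaigners ends nearly polarized with high probability.

\subsection{Design choices}

The update rule and the random order of speakers are those of~\cite{HJMR}. The densest hemisphere is also the object that they identify as optimal for a lone influencer. In the audience game an influencer cannot lower the best payoff available to another one, so the effect on the opinions is purely an externality. The election game is the opposite extreme, in which each campaigner gains exactly what the other loses.

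We use a continuum of agents so that densest hemispheres can be unique. With finite audiences there are ties. It is still an equilibrium for each influencer to fix one maximizer $a_j$ and use it as its cleavage, and our results about $g_t$ apply to that equilibrium. We do not analyze other ways of breaking ties.

\subsection{Other variants}

We leave open the audience game in which an agent approves only if $\langle u,v\rangle$ exceeds a positive threshold. There the best available payoff depends on the state. We also do not treat the boundary case $\alpha=\alpha^*$, or determine the exact limit of the election value for fixed $\eta$ and $p\ne1/2$.

\section{Related works}

Gaitonde, Kleinberg and Tardos~\cite{GKT21} studied geometric dynamics driven by iid interventions. They proved that interventions drawn uniformly from an orthonormal basis polarize in a weak sense, but not almost surely. This is the special case of our audience game with orthonormal cleavages and equal shares, and Theorem~\ref{thm:audience} recovers the failure of almost sure polarization. Polarization under pairwise exchanges is proved in~\cite{ABH+24,ABH25}, and personalized interventions are studied in~\cite{DM22}. Lin et al.~\cite{LJE+24} let content creators adapt to their users by a fixed local rule, and again obtain polarization when every creator can reach every user. Strategic activists have been studied in one-dimensional opinion models, for example in~\cite{BMGG19}. We are not aware of an earlier equilibrium analysis of competing influencers in the model of~\cite{HJMR}.

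The condition $\nu(L)<\dim L/d$ is classical. It is Mumford's stability condition for weighted points in projective space, see Kapovich, Leeb and Millson~\cite{KLM09}. It also governs Tyler's scatter estimator~\cite{Tyl87,KT88} and radial isotropic position~\cite{Bar98,For02}. The link is that an equilibrium intervention of influencer $j$ adds a multiple of $a_ja_j^T/(a_j^TP^{-1}a_j)$ to the matrix $P=g_t^Tg_t$. Equilibrium play is thus a one-sample version of Tyler's iteration, with a constant and arbitrarily large step.

Our growth rates are the Harder--Narasimhan slopes of the weighted cleavages. Hirai and Sakabe~\cite{HS24} proved the analogous convergence to a minimum-norm point for deterministic gradient descent, and our proof of Proposition~\ref{prop:rates} also matches a norm bound with a dual bound. General theory~\cite{KM99} gives the existence of limiting rates for random nonexpanding maps, but no formula for them. Rates alone do not decide polarization when the top two coincide, which is the hardest case of Theorem~\ref{thm:audience}.

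Finally, we use drift arguments in the style of Hajek~\cite{Haj82} and Lamperti~\cite{Lam60}. The constants $\gamma_k$ below come from the formula of Cohen and Newman~\cite{CN84} for isotropic matrix products. The last phase of the election game is a random-turn tug-of-war, as in~\cite{PSSW09}.

\section{Asymptotic scenario: competing for audiences}\label{sec:audience}

At a time when the product of past interventions is $g$, the \emph{push along} a unit vector $a$ is the intervention
\[
v=\frac{g^{-T}a}{\|g^{-T}a\|}\;.
\]
Since $\langle gu,g^{-T}a\rangle=\langle u,a\rangle$, the agents who agree with this message are exactly those whose \emph{initial} opinion satisfies $\langle u,a\rangle>0$.

\begin{claim}\label{cl:equilibrium}
In the audience game it is a Nash equilibrium for every influencer $j$ to always push along $a_j$. In every Nash equilibrium, almost surely, all interventions are of this form.
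\end{claim}
\begin{proof}
Intervention $v$ earns $H_j(g^Tv/\|g^Tv\|)\le H_j(a_j)$, with equality only for the push along $a_j$. This bound does not depend on $g$, and the order of speakers does not depend on the play. Hence a strategy is a best response if and only if it almost surely attains the bound at every turn.
\end{proof}

Let $\nu:=\sum_jp_j\delta_{a_j}$, and for $0\le k\le d$ let
\[
f(k):=\max\{\nu(L):L\text{ is a subspace of dimension }k\}\;.
\]
Let $s_1\ge\cdots\ge s_d$ be the successive slopes of the least concave majorant of $f$. We call a line $\ell$ \emph{dominant} if $\nu(\ell)>\nu(L)/\dim L$ for every nonzero subspace $L\ne\ell$.

\begin{theorem}\label{thm:audience}
Let $d\ge2$ and $\eta>0$, and suppose that every audience has a unique densest hemisphere. In every Nash equilibrium of the audience game:
\begin{enumerate}
\item Almost surely, $\frac1t\log_{1+\eta}\sigma_k(t)\to s_k$ for $k=1,\ldots,d$.
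\item If there is a dominant line $\Span\{a\}$, then almost surely the opinions polarize, exponentially fast, into the camps $\{u:\langle u,a\rangle>0\}$ and $\{u:\langle u,a\rangle<0\}$. If there is no dominant line, then almost surely they do not polarize.
\item The opinions stay diverse if and only if $\nu(L)<\dim L/d$ for every subspace with $0<\dim L<d$.
\end{enumerate}
\end{theorem}

The cleavages are in \emph{general position} if any $d$ or fewer of them are linearly independent. In that case, for $k<d$, the value $f(k)$ is the sum of the $k$ largest shares, and we obtain:

\begin{corollary}
Suppose that $m\ge2$, the cleavages are in general position and $p_1\ge p_2\ge\cdots\ge p_m$. In equilibrium, the opinions polarize almost surely if and only if $p_1>\max(p_2,1/d)$, and they stay diverse if and only if $p_1<1/d$.
\end{corollary}

\begin{remark}\label{rem:fixed}
Suppose instead that influencer $j$ always sends $a_j$, that the $a_j$ span $\R^d$, and that no two are orthogonal. Then the opinions polarize for all shares. Indeed, a subspace invariant under a power of $M_a$ contains $a$ or is orthogonal to it, so no finite union of proper nonzero subspaces is invariant under all $M_{a_j}$. Moreover $(1+\eta)^{-n}M_a^n$ tends to a matrix of rank one. By the theorem of Guivarc'h and Raugi~\cite[Theorem~III.6.1]{BL85}, these two properties imply that the top Lyapunov exponent is simple. Claim~\ref{cl:opinions} below then gives polarization.
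\end{remark}

The idea behind Theorem~\ref{thm:audience} is as follows. Suppose that the opinions have been squeezed close to a $k$-dimensional subspace. An influencer whose cleavage is not among the surviving directions can separate its supporters from its opponents only with a message almost orthogonal to that subspace. Such a message spreads the opinions out again. So the surviving directions are reinforced with probability at most about $f(k)$, while they need $k/d$ to hold their lead.

\subsection{Notation and main ingredients}\label{sec:notation}

Put $\rho:=1+\eta$. From now on $\log$ has base $\rho$, and $\ln$ is the natural logarithm. The letter $C$ denotes constants that depend only on $d$, $\eta$ and the parameters of the process. For a product of interventions $g$, with singular value decomposition $g=\sum_i\sigma_i\te_ie_i^T$, we write
\[
x_i:=\log\sigma_i\;,\qquad S_k:=x_1+\cdots+x_k\;,\qquad G_k:=x_k-x_{k+1}\;,\qquad E_k:=\Span\{e_1,\ldots,e_k\}\;.
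\]
For a nonzero subspace $L$, define $D_L$ by requiring that $g^{-T}$ multiplies $(\dim L)$-dimensional volumes in $L$ by $\rho^{-D_L}$. For a unit vector $a$, let $y(a):=D_{\Span\{a\}}=-\log\|g^{-T}a\|$. The symbol $\Delta$ denotes the change in a quantity when $g$ is replaced by $M_vg$. Finally, let
\[
\psi(r):=\tfrac12\log\big(1+(\rho^2-1)r\big)\;.
\]
This function is increasing and strictly concave on $[0,1]$, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(r)\le Cr$.

\begin{claim}\label{cl:step}
Let $v$ be an intervention, $0<k<d$, and $r_k:=\sum_{i\le k}\langle v,\te_i\rangle^2$.
\begin{enumerate}
\item[(a)] $\Delta x_i\ge0$ for all $i$, and $\sum_i\Delta x_i=1$.
\item[(b)] $\psi(r_k)\le\Delta S_k\le\psi(r_k)+C\rho^{-G_k}$.
\item[(c)] $D_L\le S_{\dim L}$ and $0\le\Delta D_L\le1$. If $v$ is a push along a vector of $L$, then $\Delta D_L=1$.
\item[(d)] Every unit vector $a$ satisfies $y(a)\ge x_d$ and $\dist(a,E_k)\le\rho^{x_{k+1}-y(a)}$. The push along $a$ satisfies $r_k\le\rho^{2(y(a)-x_k)}$.
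\end{enumerate}
\end{claim}
\begin{proof}
(a) The matrix $M_v$ shortens no vector and has determinant $\rho$.

(b) We have $\|\wedge^kg\|=\rho^{S_k}$. The operator $\rho^{-S_k}\wedge^kg$ sends $e_1\wedge\cdots\wedge e_k$ to $\te_1\wedge\cdots\wedge\te_k$, and has norm $\rho^{-G_k}$ on the orthogonal complement. The operator $\wedge^kM_v$ has norm $\rho$. Since $M_v^2=I+(\rho^2-1)vv^T$, it stretches $\te_1\wedge\cdots\wedge\te_k$ by $\rho^{\psi(r_k)}$. Hence $\rho^{\psi(r_k)}\le\rho^{\Delta S_k}\le\rho^{\psi(r_k)}+\rho^{1-G_k}$.

(c) The volume factor $\rho^{-D_L}$ is at least the product of the $\dim L$ smallest singular values of $g^{-T}$. If $v'$ is the projection of $v$ onto $g^{-T}L$, then $M_v^{-2}=I-(1-\rho^{-2})vv^T$ gives
\begin{equation}\label{eq:DL}
\Delta D_L=-\tfrac12\log\big(1-(1-\rho^{-2})\|v'\|^2\big)\;.
\end{equation}
For a push along a vector of $L$ we have $v'=v$.

(d) The first bound says $\|g^{-T}a\|\le1/\sigma_d$. The push along $a$ has coordinates $\langle v,\te_i\rangle=\langle a,e_i\rangle\rho^{y(a)-x_i}$. Their squares over $i>k$ sum to at most one, which bounds the distance. Summing over $i\le k$ bounds $r_k$.
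\end{proof}

Next we translate singular values into opinions.

\begin{claim}\label{cl:opinions}
If $\langle u,e_1\rangle\ne0$, then
\begin{equation}\label{eq:cluster}
\left\|\frac{gu}{\|gu\|}-\sgn\langle u,e_1\rangle\cdot\te_1\right\|\le\frac{\rho^{-G_1}}{|\langle u,e_1\rangle|}\;.
\end{equation}
Furthermore, for any sequence of interventions:
\begin{enumerate}
\item[(a)] If $\liminf G_1(t)/t>0$, then $E_1(t)$ converges to a line $\Span\{a\}$. The opinions polarize exponentially fast, with camps given by the sign of $\langle u,a\rangle$.
\item[(b)] If $\liminf G_1(t)<\infty$, then the opinions do not polarize.
\end{enumerate}
\end{claim}
\begin{proof}
The right side of~\eqref{eq:cluster} bounds the tangent of the angle between the two unit vectors on the left.

(a) For a unit vector $z\perp e_1(t)$ we have
\[
\rho\,\sigma_2(t)\ge\|g_{t+1}z\|\ge\sigma_1(t)\,|\langle z,e_1(t+1)\rangle|\;.
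\]
So $\sin\angle(E_1(t),E_1(t+1))\le\rho^{1-G_1(t)}$, which is summable. Choose signs so that $e_1(t)\to a$, and apply~\eqref{eq:cluster}.

(b) Along a subsequence, $g_t/\sigma_1(t)$ converges to a matrix $\Gamma$ of rank at least two. If $\sin\angle(u_1^{(t)},u_2^{(t)})\to0$, then $\Gamma u_1\wedge\Gamma u_2=0$. For $\mu$-almost every $u_1$ we have $\Gamma u_1\ne0$, and then this equation confines $u_2$ to a proper subspace. Hence such pairs form a null set.
\end{proof}

To serve Section~\ref{sec:mixed} as well, we analyze a more general \emph{mixed process}. Let $\alpha,\beta\ge0$, and let $\nu$ be any measure on the sphere of total mass $1-\alpha-\beta$. At each step, independently:
\begin{itemize}
\item with probability $\alpha$, the intervention is uniformly random;
\item with probability $\beta$, it is chosen by an adversary who knows the history;
\item otherwise, it is the push along a vector drawn from the normalization of $\nu$.
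\end{itemize}
By Claim~\ref{cl:equilibrium}, equilibrium play in the audience game is the case $\alpha=\beta=0$ with $\nu$ finitely supported. Define $f$ from $\nu$ as before. For a uniform unit vector $v$, let $\gamma_k:=\EE\psi(v_1^2+\cdots+v_k^2)$, and put
\[
b_0:=0\;,\qquad b_k:=f(k)+\alpha\gamma_k+\beta\quad(0<k<d)\;,\qquad b_d:=1\;.
\]
Expectations of increments are always conditional on the history.

\begin{claim}\label{cl:drift}
The maximum defining $f(k)$ is attained. For every $\delta>0$ there is $C_\delta$ such that, in every state and for $0<k<d$,
\[
G_k\cdot\EE\Delta S_k\le(b_k+\delta)G_k+C_\delta\;.
\]
\end{claim}
\begin{proof}
Let $f_r(k):=\sup_{\dim L=k}\nu\{a:\dist(a,L)\le r\}$. Take $r_n\downarrow0$ and subspaces $L_n$ within $1/n$ of attaining $f_{r_n}(k)$. By compactness we may assume $L_n\to L$. For each $r>0$, the $r_n$-neighborhood of $L_n$ on the sphere eventually lies in the $r$-neighborhood of $L$. Hence $\lim_{r\downarrow0}f_r(k)\le\nu(L)$. This shows that the maximum is attained and that $f_r(k)\downarrow f(k)$.

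Consider a push along $a$ and apply Claim~\ref{cl:step}. If $y(a)\ge x_k-G_k/2$, then $\dist(a,E_k)\le\rho^{-G_k/2}$, and we use the bound $\Delta S_k\le1$. Otherwise $r_k\le\rho^{-G_k}$, and so $\Delta S_k\le C\rho^{-G_k}$. For a uniform intervention $\EE\psi(r_k)=\gamma_k$, and for the adversary we use $\Delta S_k\le1$. Altogether,
\[
\EE\Delta S_k\le f_{\rho^{-G_k/2}}(k)+\alpha\gamma_k+\beta+C\rho^{-G_k}\;.
\]
This is at most $b_k+\delta$ once $G_k$ exceeds some $C_\delta$. For $G_k\le C_\delta$ the claim follows from $\Delta S_k\le1$.
\end{proof}

The theorem rests on three propositions.

\begin{proposition}\label{prop:rates}
Suppose that $\beta=0$, and that $\alpha=0$ or $\nu$ is diffuse. Let $s=(s_1,\ldots,s_d)$ be the slopes of the least concave majorant of $k\mapsto b_k$. Then $x(t)/t\to s$ almost surely.
\end{proposition}

\begin{proposition}\label{prop:diverse}
If $b_k<k/d$ for $0<k<d$, then for some $c>0$ the moments $\EE(\sigma_1(t)/\sigma_d(t))^c$ are bounded uniformly in $t$ and in the adversary. If $\alpha=0$ and $b_k\ge k/d$ for some $0<k<d$, then for some adversary the opinions do not stay diverse.
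\end{proposition}

\begin{proposition}\label{prop:critical}
Suppose that $\alpha=\beta=0$, that $\nu$ is finitely supported, and that there is no dominant line. Then $\liminf G_1(t)<\infty$ almost surely.
\end{proposition}

\begin{proof}[Propositions~\ref{prop:rates}--\ref{prop:critical} imply Theorem~\ref{thm:audience}]
Parts 1 and 3 are Propositions~\ref{prop:rates} and~\ref{prop:diverse} with $\alpha=\beta=0$. If $\ell=\Span\{a\}$ is dominant, then $f(k)<kf(1)$ for all $k\ge2$, so $s_1=\nu(\ell)>s_2$ and Claim~\ref{cl:opinions}(a) applies. By Claim~\ref{cl:step}(c) and the law of large numbers, $y(a)\ge s_1t-o(t)$. Thus $\dist(a,E_1(t))\le\rho^{x_2-y(a)}\to0$, which identifies the camps. If there is no dominant line, combine Proposition~\ref{prop:critical} with Claim~\ref{cl:opinions}(b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rates}}

We first note that, almost surely,
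\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}S_k(t)/t\ge b_k\qquad(0<k<d)\;.
\end{equation}
For $\alpha=0$, take $L$ attaining $f(k)$. By Claim~\ref{cl:step}(c), $S_k\ge D_L$, and $D_L$ is at least the number of pushes along vectors of $L$. For diffuse $\nu$ we have $b_k=\alpha\gamma_k\le\EE\Delta S_k$ by Claim~\ref{cl:step}(a,b), and we use the law of large numbers for bounded martingale differences.

Let $\widehat b_k=s_1+\cdots+s_k$ be the concave majorant. It equals $b_k$ whenever $s_k>s_{k+1}$. Summation by parts and~\eqref{eq:lower} therefore give
\begin{equation}\label{eq:inner}
\liminf_{t\to\infty}\frac{\langle x(t),s\rangle}{t}
=\liminf_{t\to\infty}\sum_{k<d}(s_k-s_{k+1})\frac{S_k(t)}{t}+s_d
\ge\sum_{k<d}(s_k-s_{k+1})\widehat b_k+s_d=\|s\|^2\;.
\end{equation}

Now we bound $\|x\|$ from above. We have $\langle x,\Delta x\rangle=\sum_{k<d}G_k\Delta S_k+x_d$ and $\langle x,s\rangle=\sum_{k<d}G_k\widehat b_k+x_d$. Also $\sum_kG_k\le x_1\le\|x\|$. By Claim~\ref{cl:drift},
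\[
\EE\langle x,\Delta x\rangle\le\langle x,s\rangle+\delta\|x\|+dC_\delta\le(\|s\|+\delta)\|x\|+dC_\delta\;.
\]
Since $\|\Delta x\|\le1$, for $x\ne0$ we have
\begin{equation}\label{eq:norm}
\Delta\|x\|\le\frac{\langle x,\Delta x\rangle+1/2}{\|x\|}\;.
\end{equation}
As $\|x(t)\|\ge t/\sqrt d$, it follows that $\EE\Delta\|x\|\le\|s\|+2\delta$ for all large $t$. The increments are bounded and $\delta$ is arbitrary, so $\limsup\|x(t)\|/t\le\|s\|$ almost surely. Together with~\eqref{eq:inner}, this yields $\|x(t)/t-s\|^2\to0$.\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:diverse}}

Let $z:=x-\frac td(1,\ldots,1)$. Then $\|\Delta z\|\le1$ and $\|z\|/\sqrt d\le x_1-x_d\le2\|z\|$. Put $2\delta:=\min_{0<k<d}(k/d-b_k)$, and suppose that it is positive. By Claim~\ref{cl:drift},
\[
\EE\langle z,\Delta z\rangle=\sum_{k<d}G_k\Big(\EE\Delta S_k-\frac kd\Big)\le-\delta(x_1-x_d)+dC_\delta\;.
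\]
By~\eqref{eq:norm} applied to $z$, there are $c\in(0,1/2)$ and $R$ such that $\EE\Delta\|z\|\le-2c$ whenever $\|z\|\ge R$. Using $e^r\le1+r+r^2$ for $|r|\le1$, we get, in every state,
\begin{equation}\label{eq:geometric}
\EE\big[e^{c\|z(t+1)\|}\mid\text{history}\big]\le(1-c^2)\,e^{c\|z(t)\|}+e^{c(R+1)}\;.
\end{equation}
Hence $\EE e^{c\|z(t)\|}$ is bounded. Since $\sigma_1/\sigma_d\le\rho^{2\|z\|}$, the first statement follows after adjusting $c$.

For the second statement, let $L$ attain $f(k)$ and let the adversary always push along a vector of $L$. The number $N_t$ of pushes along vectors of $L$ is binomial with parameters $t$ and $b_k\ge k/d$, and
\[
k(x_1-x_d)\ge S_k-kt/d\ge N_t-kt/d\;.
\]
For large $t$, the right side exceeds $\sqrt t$ with probability bounded away from zero.\hfill\qedsymbol

\begin{remark}
Inequality~\eqref{eq:geometric} holds whatever happened earlier. Suppose that an arbitrary campaign of $n$ interventions precedes the game, so that $\|z\|\le n$ when the game starts. If the condition for diversity holds, then after $O(n)$ steps the moment bound holds with a constant independent of $n$. In this sense competition undoes earlier polarization.
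\end{remark}

\begin{remark}
When the opinions stay diverse in the audience game, the influencers come to talk about different things. Let $h_j$ be the message that $j$ would send in the current state. By~\eqref{eq:DL} and $\rho-1/\rho\ge2\ln\rho$, a turn of $i$ gives $\Delta y(a_j)\ge\langle h_i,h_j\rangle^2/\rho$. On the other hand, $\sum_jp_jy(a_j)\le x_1$ and $\EE x_1(t)/t\to1/d$. So the time average of $\EE\sum_{i,j}p_ip_j\langle h_i,h_j\rangle^2$ is asymptotically at most $(1+\eta)/d$. This sum is the squared Frobenius norm of the trace-one matrix $\sum_jp_jh_jh_j^T$, so no choice of messages makes it smaller than $1/d$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:critical}}

Here $G_1(t)=o(t)$, and we must rule out a slow divergence. We compare a smoothed version of $x_1$ with the volumes $D_L$ of the subspaces that receive the most attention per dimension.

Recall that $s_1=\max_L\nu(L)/\dim L$. Let $\mathcal T$ be the family of maximizers of dimension at least two. It is nonempty, because there is no dominant line and two maximizing lines span a maximizing plane. Every maximizer is spanned by the cleavages it contains, so $\mathcal T$ is finite. For a set $J$ of influencers, write $p(J)$ for its total share, and call the dimension spanned by its cleavages its \emph{rank}. There are finitely many such sets, so we can fix $\delta,\eps_0\in(0,1)$ with the following properties:
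\begin{enumerate}
\item[(i)] If $J$ has rank at most $k$, where $2\le k\le d$, then either $p(J)\le ks_1-\delta$, or its cleavages span a $k$-dimensional member of $\mathcal T$.
\item[(ii)] For every subspace $E$, the set $\{j:\dist(a_j,E)\le\eps_0\}$ has rank at most $\dim E$.
\end{enumerate}
If $\dist(a_j,E_1)>\eps_0$, then Claim~\ref{cl:step}(d) gives $y(a_j)\le x_2+C$, so the push along $a_j$ has $r_1\le C\rho^{-2G_1}$. Thus, by Claim~\ref{cl:step}(b),
\begin{equation}\label{eq:far}
\dist(a_j,E_1)>\eps_0\quad\implies\quad\Delta x_1\le C\rho^{-G_1}\ \text{ when $j$ speaks.}
\end{equation}

For $0<c\le\min(1,\frac12\ln\rho)$, define
\[
\Phi:=\frac1c\ln\sum_{i=1}^de^{cx_i}\;,\qquad\Psi:=\max_{L\in\mathcal T}\frac{D_L}{\dim L}\;,\qquad V:=\Phi-\Psi\;.
\]
Both $\Delta\Phi$ and $\Delta\Psi$ lie in $[0,1]$, so $|\Delta V|\le1$. Moreover $\Phi\ge x_1$ and $\Psi\le(x_1+x_2)/2$, so $V\ge G_1/2$.

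\begin{claim}\label{cl:almost}
If $c$ is small enough, then $\EE\Delta V\le Ce^{-cV}$ in every state.
\end{claim}
\begin{proof}
In this proof the constants $C$ do not depend on $c$. Applying Claim~\ref{cl:step}(c) to a subspace that attains $\Psi$, we get $\EE\Delta\Psi\ge s_1$. It remains to bound $\EE\Delta\Phi-s_1$.

Let $\pi_i:=e^{c(x_i-\Phi)}$, a nonincreasing probability vector. From $\ln r\le r-1$, and $e^r\le1+r+r^2$ for $|r|\le1$,
\begin{equation}\label{eq:softmax}
\Delta\Phi=\Delta x_1+\frac1c\ln\sum_i\pi_ie^{c(\Delta x_i-\Delta x_1)}\le\sum_i\pi_i\Delta x_i+cd\pi_2\;.
\end{equation}
Put $\omega_k:=\pi_k-\pi_{k+1}\ge0$, with $\pi_{d+1}:=0$. Then $\sum_kk\omega_k=1$ and $\sum_{k\ge2}\omega_k=\pi_2$. Summation by parts gives
\begin{equation}\label{eq:terms}
\EE\Delta\Phi-s_1\le\sum_{k=1}^dT_k+cd\pi_2\;,\qquad\text{where}\qquad T_k:=\omega_k\big(\EE\Delta S_k-ks_1\big)\;.
\end{equation}

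For $k=1$, property (ii) and~\eqref{eq:far} give $\EE\Delta S_1\le s_1+C\rho^{-G_1}$. Also $\omega_1=\pi_2(e^{cG_1}-1)\le c\pi_2G_1\rho^{G_1/2}$. Hence $T_1\le Cc\pi_2$.

For $k\ge2$ we show that
\begin{equation}\label{eq:Tk}
T_k\le-\frac\delta2\omega_k+Cc\pi_2+Ce^{-cV}\;.
\end{equation}
Since always $T_k\le\omega_k$, it is enough to prove either $\EE\Delta S_k\le ks_1-\delta/2$ or $\omega_k\le Cc\pi_2+Ce^{-cV}$. Fix a large constant $R$, independent of $c$. If $k<d$ and $G_k<2R$, then $\omega_k=\pi_k(1-e^{-cG_k})\le2Rc\pi_2$, and we are done.

Otherwise let $J:=\{j:y(a_j)\ge x_k-R\}$. We claim that $J$ has rank at most $k$ and that $\EE\Delta S_k\le p(J)+\delta/2$. For $k=d$ this is clear, since $J$ contains everyone. For $k<d$ we have $G_k\ge2R$, and we use Claim~\ref{cl:step}(b,d). Each $j\in J$ has $\dist(a_j,E_k)\le\rho^{-R}\le\eps_0$, so (ii) bounds the rank. Each $j\notin J$ causes $\Delta S_k\le C\rho^{-2R}\le\delta/2$.

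Now apply (i). If $p(J)\le ks_1-\delta$, then $\EE\Delta S_k\le ks_1-\delta/2$. If not, the cleavages of $J$ contain a basis of a $k$-dimensional subspace $L\in\mathcal T$. By Hadamard's inequality, $D_L$ is at least the sum of $y(a_j)$ over this basis, minus a constant. Therefore $\Psi\ge x_k-C$, and
\[
\omega_k\le\pi_k=e^{c(x_k-\Phi)}\le Ce^{-cV}\;.
\]
This proves~\eqref{eq:Tk}. Substituting into~\eqref{eq:terms}, we get
\[
\EE\Delta\Phi-s_1\le\Big(Cc-\frac\delta2\Big)\pi_2+Ce^{-cV}\;,
\]
and the first term is nonpositive for small $c$.
\end{proof}

Fix such a $c$, and let $p_{\min}:=\min_jp_j$.

\begin{claim}\label{cl:variance}
If $G_1$ is large enough, then $\Delta V\le-1/(2d)$ with probability at least $p_{\min}$.
\end{claim}
\begin{proof}
Let $L\in\mathcal T$ attain $\Psi$. Its cleavages have rank at least two, so by (ii) one of them satisfies $\dist(a_j,E_1)>\eps_0$. If $j$ speaks, then $\Delta\Psi\ge1/d$. By~\eqref{eq:softmax} and~\eqref{eq:far},
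\[
\Delta\Phi\le\Delta x_1+(1+d)\pi_2\le C\rho^{-G_1}+(1+d)e^{-cG_1}\;,
\]
which is below $1/(2d)$ for large $G_1$.
\end{proof}

We have $\ln(1+r)\le r-r^2/4$ for $|r|\le1/2$. Since $V\ge G_1/2$, Claims~\ref{cl:almost} and~\ref{cl:variance} provide $R_1\ge4$ such that, whenever $G_1\ge R_1$,
\[
\EE\Delta\ln V\le\frac{Ce^{-cV}}{V}-\frac{p_{\min}}{16d^2V^2}\le0\;.
\]
Fix a time $t_0$ and condition on a history with $G_1(t_0)\ge R_1$. The process $\ln V$, started at $t_0$ and stopped when $G_1$ first drops below $R_1$, is a nonnegative supermartingale. It is therefore almost surely bounded. So there is probability zero that $G_1(t)\ge R_1$ for all $t\ge t_0$ and $G_1(t)\to\infty$. A union bound over $t_0$ shows that $\Pr[G_1(t)\to\infty]=0$.\hfill\qedsymbol

\section{Asymptotic scenario: random and hostile interventions}\label{sec:mixed}

Uniformly random interventions alone polarize the opinions~\cite[Theorem~3.1]{HJMR}. We now ask how much strategic competition it takes to stop them, and how much deliberate interference it can absorb. We use the mixed process of Section~\ref{sec:notation}, with random share $\alpha$ and hostile share $\beta$. A diffuse $\nu$ describes a continuum of small influencers, each seeking the approval of its own audience. Define
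\[
\alpha^*:=\frac{1}{d\gamma_1}=\frac{2\ln(1+\eta)}{d\cdot\EE\ln\big(1+(2\eta+\eta^2)v_1^2\big)}\;,
\]
where $v$ is uniform on $S^{d-1}$.

\begin{theorem}\label{thm:mixed}
Consider the mixed process with any $d\ge2$ and $\eta>0$.
\begin{enumerate}
\item Suppose that $\nu(L)+\alpha\gamma_{\dim L}+\beta<\dim L/d$ for every subspace with $0<\dim L<d$. Then the opinions stay diverse against every adversary. For $\alpha=0$ this condition is also necessary.
\item Suppose that $\beta=0$ and $\nu$ is diffuse. If $\alpha>\alpha^*$, the opinions almost surely polarize. If $\alpha<\alpha^*$, they stay diverse. Moreover, $1-\eta\le\alpha^*<1$.
\end{enumerate}
\end{theorem}

For example, with $\alpha=0$ and finitely many cleavages in general position, diversity survives every adversary exactly when $\max_jp_j+\beta<1/d$. For $\eta=1$ and $d\to\infty$, the critical share $\alpha^*$ tends to $(\ln4)/3\approx0.46$.

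\begin{proof}
Part 1 is Proposition~\ref{prop:diverse}, since the maxima $f(k)$ are attained.

In part 2 we have $b_k=\alpha\gamma_k$ for $k<d$. As $\psi$ is strictly concave and $\psi(0)=0$, we have $\gamma_k<k\gamma_1$ for $k\ge2$. If $\alpha\gamma_1<1/d$, then $b_k<k/d$ for $0<k<d$, and part 1 applies. If $\alpha\gamma_1>1/d$, then $b_k<kb_1$ for $2\le k\le d$, so the first slope of the concave majorant exceeds the second. Proposition~\ref{prop:rates} and Claim~\ref{cl:opinions}(a) give polarization.

Finally, $r<\psi(r)\le(\rho^2-1)r/(2\ln\rho)$ on $(0,1)$, and $\EE v_1^2=1/d$. With $\ln(1+\eta)\ge2\eta/(2+\eta)$, this gives
\[
1>\alpha^*\ge\frac{2\ln(1+\eta)}{\eta(2+\eta)}\ge\frac{4}{(2+\eta)^2}\ge1-\eta\;.\qedhere
\]
\end{proof}

\section{Two dueling campaigners: polarize first, steer last}\label{sec:election}

We turn to the election game. Let $w:=(v_A-v_B)/\|v_A-v_B\|$, and for $a\ne0$ let $H(a):=\mu\{u:\langle u,a\rangle>0\}$. Since $\mu$ is diffuse, $H$ is continuous and $H(-a)=1-H(a)$. Put $H^*:=\max H$. Agent $u$ votes for $A$ if $\langle g_Ku,w\rangle>0$, so the vote share of $A$ is $H(g_K^Tw)$. By backward induction the game has an equilibrium, and its value is $\Val_K=W_K(I)$, where
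\[
W_0(g):=H(g^Tw)\;,\qquad W_{K+1}(g):=p\max_vW_K(M_vg)+q\min_vW_K(M_vg)\;.
\]
Clearly $1-H^*\le\Val_K\le H^*$. Even a campaigner without an opponent cannot exceed $H^*$. The next theorem says that, for weak interventions, any fixed majority of the turns is almost as good as having no opponent.

\begin{theorem}\label{thm:election}
Let $d\ge2$ and let $\mu$ be diffuse.
\begin{enumerate}
\item If $p>1/2$, then for every $\eta>0$,
\[
\liminf_{K\to\infty}\Val_K\ge H^*-(q/p)^{2/\eta}\;.
\]
\item If $p=1/2$, then for every $\eta>0$ we have $\Val_K\to1/2$.
\item Let $p>1/2$ and $\eps>0$, and suppose that $H$ has a unique maximizer $a$ on the sphere. For every small enough $\eta$ there is $K_0$ such that, for $K\ge K_0$ and in every Nash equilibrium, the following holds with probability at least $1-\eps$. There is a unit vector $z$ with
\[
\big\|u^{(K)}-\sgn\langle u,a\rangle\cdot z\big\|\le\eps\qquad\text{for all agents with }|\langle u,a\rangle|\ge\eps\;.
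\]
\end{enumerate}
The case $p<1/2$ follows by exchanging the campaigners.
\end{theorem}

We need to know how far one intervention can move an opinion. Let $\theta:=\arcsin\frac{\eta}{2+\eta}$, so that $\frac{\eta}{2+\eta}\le\theta\le\frac{\pi\eta}{4}$.

\begin{claim}\label{cl:steer}
An intervention moves every opinion by an angle of at most $\theta$. Any given opinion can be moved to any point within angle $\theta$ of it by a single intervention.
\end{claim}
\begin{proof}
Since $M_v=M_{-v}$, we may assume that the angle $\varphi$ between $u$ and $v$ is at most $\pi/2$. The opinion moves towards $v$ along a great circle, by the angle $\varphi-\arctan(\rho^{-1}\tan\varphi)$. This quantity ranges over $[0,\theta]$, with the maximum at $\tan\varphi=\sqrt\rho$.
\end{proof}

\subsection{Proof of part 1 of Theorem~\ref{thm:election}}

Let $a$ be a unit maximizer of $H$, and fix $N$. We describe a strategy for $A$ in two phases. All estimates are uniform in the strategy of $B$.

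During the first $K-N$ steps, $A$ always pushes along $a$. Suppose that the campaigners get $N_A$ and $N_B$ of these turns. By Claim~\ref{cl:step}, at the end of this phase $x_1\ge y(a)\ge N_A$, and hence $x_2\le N_A+N_B-x_1\le N_B$. Therefore
\[
G_1\ge N_A-N_B\qquad\text{and}\qquad\dist(a,E_1)\le\rho^{-(N_A-N_B)}\;.
\]
As $K\to\infty$, the lead $N_A-N_B$ tends to infinity in probability. Orient $e_1$ towards $a$. By~\eqref{eq:cluster}, with probability $1-o(1)$, agents of total mass $H^*-o(1)$ now have opinions within $o(1)$ of $\te_1$.

During the last $N$ steps, $A$ tracks the opinion that starts this phase at $\te_1$. At each of its turns, $A$ moves this opinion by $\theta$ towards $w$, or onto $w$ if that is closer. Each turn of $B$ increases the angle to $w$ by at most $\theta$. Let $Y_i$ be the number of turns of $B$ minus the number of turns of $A$ among the last $i$ steps. By induction, the final angle is at most
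\[
\max\big(\pi+\theta Y_N,\ \theta Y_0,\ \theta Y_1,\ldots,\ \theta Y_N\big)\;.
\]
The sequence $Y_i$ is a simple random walk with negative drift. So the first entry is negative except with a probability $\eps_N$ that tends to zero with $N$. By the gambler's ruin formula, the walk ever reaches $\pi/(2\theta)\ge2/\eta$ with probability at most $(q/p)^{2/\eta}$. Outside these two events, the final angle is at most the largest multiple of $\theta$ that is strictly below $\pi/2$.

The last $N$ interventions expand distances by a factor that does not depend on $K$. Hence, for large $K$, the whole cluster around the tracked opinion votes for $A$. We conclude that $\liminf_K\Val_K\ge H^*\big(1-(q/p)^{2/\eta}-\eps_N\big)$, and we let $N\to\infty$.\hfill\qedsymbol

\subsection{Proof of part 2 of Theorem~\ref{thm:election}}

Fix a plane $\Pi$ containing $w$. Let $O$ be the orthogonal map equal to $-I$ on $\Pi$ and to $I$ on $\Pi^\perp$. Then $W_0(Og)=1-W_0(g)$ and $M_vO=OM_{Ov}$. Since $p=q$, induction gives
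\begin{equation}\label{eq:antisymmetry}
W_K(Og)=1-W_K(g)\qquad\text{for all $K$ and all invertible $g$.}
\end{equation}

\begin{claim}\label{cl:flip}
For some $r$ there are two sequences of $r$ interventions whose products are of the form $Q$ and $OQ$.
\end{claim}
\begin{proof}
We use only interventions in $\Pi$, which act trivially on $\Pi^\perp$. On $\Pi$, the intervention at angle $\varphi$ acts as $\sqrt\rho\,R_\varphi UR_{-\varphi}$, where $R_\varphi$ is the rotation by $\varphi$ and $U:=\mathrm{diag}(\sqrt\rho,1/\sqrt\rho)$. Let $\mathcal P$ be the set of products of six matrices of the form $R_\varphi UR_{-\varphi}$. It is a connected subset of $\mathrm{SL}_2(\R)$. It contains $I$, since two such matrices at perpendicular angles cancel.

Choose $\varphi\in(\pi/3,\pi/2)$ with $(\sqrt\rho+1/\sqrt\rho)\cos\varphi=1$. Then $UR_{-\varphi}$ has trace and determinant one, so its cube is $-I$. Applying the angles $\varphi,2\varphi,3\varphi$ in this order gives $R_{3\varphi}(UR_{-\varphi})^3=-R_{3\varphi}$. Thus $\mathcal P$ contains $R_{6\varphi}$, whose trace is less than $2$. By connectedness, some $P\in\mathcal P$ has trace $2\cos(\pi/n)$ for an integer $n\ge2$. Then $P^n=-I$. So both $I$ and $-I$ are products of $r=6n$ of our matrices.
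\end{proof}

Let $c_K:=\sup_gW_K(g)-1/2$. This sequence is nonincreasing, and $|W_K-1/2|\le c_K$ by~\eqref{eq:antisymmetry}. Consider a state $g$ with $K+r$ steps left. By~\eqref{eq:antisymmetry}, one of $W_K(Qg)$ and $W_K(OQg)$ is at most $1/2$. With probability $2^{-r}$, campaigner $B$ gets the next $r$ turns and can play the corresponding sequence. Hence $c_{K+r}\le(1-2^{-r})c_K$, and so $c_K\to0$.\hfill\qedsymbol

\subsection{Proof of part 3 of Theorem~\ref{thm:election}}

The idea is that only a polarized electorate is safe from a late run of turns by $B$. Choose $\lambda\in(0,1)$ so small that $\kappa:=q^{-\lambda}(q/p)^2<1$, and let $N:=\lfloor\lambda/\eta\rfloor$. Then $\rho^N\le e$, and $N\theta\ge\lambda/3$ for small $\eta$. Let $\mathcal C$ be the closed cap of angular radius $\lambda/3$ around $w$, and put
\[
X(g):=H^*-\min_{w'\in\mathcal C}H(g^Tw')\ge0\;.
\]

Fix an equilibrium, and consider the following deviation by $B$. It follows its equilibrium strategy up to time $K-N$, and then picks $w'\in\mathcal C$ attaining the minimum for $g_{K-N}$. By Claim~\ref{cl:steer}, it can plan $N$ interventions such that $M_{v^{(K-N+1)}}\cdots M_{v^{(K)}}w$ is a positive multiple of $w'$. With probability $q^N$ it gets all the remaining turns and carries out the plan. As the matrices $M_v$ are symmetric, the vote share of $A$ is then $H(g_{K-N}^Tw')$. The deviation cannot be profitable, so
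\[
\Val_K\le H^*-q^N\EE X(g_{K-N})\;.
\]
By part 1, for all large $K$ this gives $\EE X(g_{K-N})\le2q^{-N}(q/p)^{2/\eta}\le2\kappa^{1/\eta}$, which tends to zero with $\eta$.

In equilibrium play, $g_K=Qg_{K-N}$ for a matrix $Q$ with singular values in $[1,e]$. By Markov's inequality, it remains to find $\xi>0$, independent of $\eta$, such that the conclusion of part 3 holds for $Qg$ whenever $Q$ is of this kind and $X(g)\le\xi$.

Suppose that there is no such $\xi$, and take counterexamples $(Q_n,g^{[n]})$ with $X(g^{[n]})\to0$. Passing to a subsequence, $Q_n$ converges to an invertible matrix $Q$, and $g^{[n]}/\|g^{[n]}\|$ converges to some $\Gamma\ne0$. For each $w'\in\mathcal C$, either $\Gamma^Tw'=0$ or $H(\Gamma^Tw')=H^*$. In both cases $\Gamma^Tw'$ is a multiple of $a$. Since $\mathcal C$ spans $\R^d$, we get $Q\Gamma=z'a^T$ for some $z'\ne0$. The normalized vectors $Q_ng^{[n]}u$ then converge to $\sgn\langle u,a\rangle\cdot z'/\|z'\|$, uniformly over $|\langle u,a\rangle|\ge\eps$. This is a contradiction.\hfill\qedsymbol

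\end{document}
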